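# Steepness without Modes: The Rise and Fall of Generator Gradients in Ideal GAN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The steepness of a generator is the norm of its Jacobian. Its growth during GAN training has been attributed to separated modes, and its decline to mode collapse. We show that both can occur on strongly log-concave data. We work in the ideal particle model of the non-saturating GAN, with continuous time, an unconstrained generator and an optimal discriminator. For every smooth $\alpha$-strongly log-concave target with bounded log-Hessian, the expected total variation of log-steepness over training is at most $6\sqrt{\mathcal I_0/\alpha}$, where $\mathcal I_0$ is the initial relative Fisher information. This order is attained in dimension three. We construct ill-conditioned targets for which training from an affine generator at distance $R\approx\sqrt{\mathcal I_0}$ produces steepness $e^{cR}$ at most latent vectors, although steepness close to $1$ suffices to generate them. We also construct targets with log-Hessian arbitrarily close to that of the standard Gaussian for which rescaled log-steepness follows any prescribed nonnegative $1$-Lipschitz curve on $[0,1]$ starting at zero. In particular, steepness can climb to a power of $R$ and return to $1+o(1)$ while the generated distribution, still far from the data, stays nearly Gaussian.

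## 1 Introduction

Gao & Li (2025) describe GAN training through the *steepness* $\mathcal S_g(z)=\|J_g(z)\|_2$ of the generator. They prove that generating a well-separated Gaussian mixture requires large steepness, and they study its growth under an optimal discriminator. For a single Gaussian they argue that it increases monotonically to the required value (their Theorem C.5). They also show that it decreases under their model of a collapsing discriminator, and they stop training when its batch mean drops.

This raises two questions. Is the steepness that training produces comparable to the steepness that the data require? Does it remain monotone when nothing collapses? Strongly log-concave data should be the most favorable case for both. They have one mode, ideal training converges on them exponentially fast, and Caffarelli (2000) provides a generator of bounded steepness.

Both answers are negative, and the first fails exponentially. Particles always move along gradient fields, but a composition of gradient maps need not be a gradient. A cloud of particles can therefore be deformed slightly and restored to its original shape with its particles rearranged. We place a sequence of such deformations in the target, along the route from the initialization to the data. The cloud is stirred as it travels, and reversing the sequence unstirs it.

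Table 1: Overview. The examples are three-dimensional and start at distance $R$ from the data.

| Target $e^{-V}$ | Steepness | Result |
|---|---|---|
| Strongly log-concave, any dimension | Expected variation of $\log\mathcal S$ at most $6\sqrt{\mathcal I_0/\alpha}$ | Theorem 3.1 |
| Example with condition number about $e^{\eta R}$, $\eta$ arbitrarily small | At least $e^{cR}$ at most latent vectors | Theorem 3.2 |
| Example with $\nabla^2V$ close to $I$ | Prescribed rises and falls, by powers of $R$ | Theorem 4.1 |

We make three contributions.

- **We determine the worst-case order of typical log-steepness on strongly log-concave data (section 3).** The upper bound is dimension-free, and the lower bound holds from dimension three on.
- **We show that steepness can fall by an unbounded factor without collapse (section 4).** On finite time intervals this extends to Gaussian mixtures with no separation condition.
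- **We give a method for embedding chaotic planar dynamics in GAN training (appendix A).** It rests on an exact factorization into gradient maps that keeps all intermediate densities nearly Gaussian.

## 2 Technical Preliminaries and Basic Assumptions

We describe the dynamics in section 2.1, the quantity we track in section 2.2, and our hypotheses in section 2.3.

### 2.1 Discriminator Gradient: The Particle Flow

Let $p=e^{-V}$ be the data density on $\mathbb R^n$. Let $q_t$ be the density of $g_t(z)$ for $z\sim\mathcal N(0,I_n)$, and put $u_t=q_t/p$. The optimal discriminator is $d_t=1/(1+u_t)$ (Goodfellow et al., 2014). In the particle model of the non-saturating GAN (Yi et al., 2023), samples move with velocity $\nabla d_t/d_t$. We study

$$\partial_tg_t(z)=v_t(g_t(z)),\qquad v_t=-\nabla\log(\theta+u_t),\qquad\theta\in\{0,1\}.\tag{1}$$

The case $\theta=1$ is the flow in Theorem 3.3 of Gao & Li. The case $\theta=0$ is the probability flow of Langevin dynamics. All our results hold for both. The density ratio solves

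$$\partial_tu=L\Psi(u),\qquad L=\Delta-\nabla V\cdot\nabla,\qquad\Psi(u)=u-\theta\log(1+u).\tag{2}$$

### 2.2 Generator Gradient: The Variation of Steepness

Let $W_t(z)$ be the total variation of $s\mapsto\log\mathcal S_{g_s}(z)$ on $[t,\infty)$. It counts rises and falls alike. Differentiating (1) in $z$ gives

$$W_t(z)\le\int_t^\infty\|\nabla v_s(g_s(z))\|\,ds.\tag{3}$$

Probabilities and expectations refer to $z$. We write

$$H_t=\mathrm{KL}(q_t\|p),\qquad\mathcal I_0=\int|\nabla\log u_0|^2q_0.$$

### 2.3 Assumptions on Data and Initialization

**Assumption 2.1.** *The potential $V$ is smooth with bounded Hessian, $g_0$ is a smooth diffeomorphism of $\mathbb R^n$, and $H_0<\infty$.*

**Proposition 2.1** (Well-posedness). *Under assumption 2.1, equation (2) has a unique smooth positive solution that is bounded in $L^1(p)$. For almost every $z$, the solution of (1) exists for all $t$ and is smooth near $z$. The law of $g_t(z)$ is $u_tp$.*

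Our examples live in $\mathbb R^3$ and start from the affine generator

$$g_0(z)=Re_1+\Sigma^{1/2}z,\qquad\Sigma=\operatorname{diag}(1,\kappa^{-1},\kappa^{-1}),\qquad\kappa\ge1,\tag{4}$$

which has steepness $1$. Appending independent standard Gaussian coordinates extends them to every $n\ge3$. Asymptotic notation refers to $R\to\infty$.

## 3 The Rise: How Steep Training Makes the Generator

We first bound the change in steepness, and then show that the bound has the right order.

### 3.1 A Dimension-Free Upper Bound

**Theorem 3.1** (Variation of steepness). *Suppose that assumption 2.1 holds and that $\nabla^2V\succeq\alpha I$ with $\alpha>0$. Then for all $t\ge0$,*

$$H_t\le\min\{e^{-\alpha t/2}H_0,\ 2\log2+e^{-2\alpha t}H_0\},\tag{5}$$

$$\mathbb E\,W_0\le6\sqrt{\mathcal I_0/\alpha},\qquad\mathbb E\,W_{t+1/\alpha}\le7\sqrt{H_t}.\tag{6}$$

The first bound in (6) allows typical steepness to be exponential in $\sqrt{\mathcal I_0/\alpha}$. By comparison, Caffarelli's theorem gives an exact generator of $p$ with steepness at most $\alpha^{-1/2}$ everywhere.

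### 3.2 A Matching Lower Bound

**Theorem 3.2** (Exponential steepness at most latent vectors). *For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. Fix $\eta\in(0,c]$, let $R$ be sufficiently large, and start from (4) with $\kappa=e^{\eta R}$. There is a smooth target $e^{-V}$ on $\mathbb R^3$ with*

$$(1-\varepsilon)\Sigma^{-1}\preceq\nabla^2V\preceq(1+\varepsilon)\Sigma^{-1},\qquad\mathcal I_0=R^2+o(1),$$

*such that*

$$\mathbb P\big(\mathcal S_{g_t}(z)\ge e^{cR}\text{ for all }t\ge\log R\big)\ge1-\varepsilon.$$

Here $\alpha=1-\varepsilon$, so the first bound in (6) is sharp up to a constant factor. The constant $c$ does not depend on $\eta$. Hence no polynomial in $R$ and the condition number bounds the median steepness.

**The role of modes in the rise.** These targets have one mode and an exact generator of steepness at most $(1-\varepsilon)^{-1/2}$. By (5), training fits them to any fixed accuracy in time $O(\log R)$. The exponential steepness is therefore created by the path that training takes. It occurs at most latent vectors, so a small batch detects it.

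## 4 The Fall: Steepness Drops without Collapse

We now keep the target nearly isotropic and prescribe the whole history of steepness.

**Theorem 4.1** (Prescribed steepness curves). *For every $\varepsilon\in(0,1/2)$ there are $c,c'>0$ and $\kappa\in(1,1+\varepsilon]$ with the following property. Let $F\colon[0,\infty)\to[0,\infty)$ be $1$-Lipschitz, with $F(0)=0$ and $F$ constant on $[1,\infty)$. Let $R$ be sufficiently large, put $T=c'\log R$, and start from (4). There is a smooth target $e^{-V}$ on $\mathbb R^3$ with $\|\nabla^2V-I\|\le\varepsilon$ such that:*

1. *With probability at least $1-\varepsilon$,*
$$\sup_{t\ge0}\big|\log\mathcal S_{g_t}(z)-cT\,F(t/T)\big|=o(T).$$
*On the same event, $\mathcal S_{g_{sT}}(z)=1+o(1)$ for each fixed $s\in(0,1)$ near which $F$ vanishes identically.*
2. *For all $t\le T$, the total variation distance between $q_t$ and $\mathcal N(Re^{-t}e_1,I)$ is at most $\varepsilon$.*

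For example, take $F(s)=(\frac14-|s-\frac14|)_+$ and a batch of $m$ latent vectors. With probability at least $1-m\varepsilon$, the batch mean of steepness is $R^{cc'/4+o(1)}$ at time $T/4$ and $1+o(1)$ at time $3T/4$. Meanwhile the generated distribution keeps its spread, and its divergence from the data decreases.

Gao & Li model data by equal-weight Gaussian mixtures, with an optional separation condition. The examples transfer to this class when that condition is omitted.

**Corollary 4.2** (Gaussian mixtures). *Fix a target and initialization from theorem 3.2 or 4.1, a horizon $T'<\infty$, and $\varepsilon'>0$. There is a mixture $\frac1N\sum_i\mathcal N(x_i,\sigma^2I)$ within total variation distance $\varepsilon'$ of the target whose run $(\tilde g_t,\tilde q_t)$ from the same initialization satisfies*

$$\mathbb P\Big(\sup_{t\le T'}|\mathcal S_{\tilde g_t}(z)-\mathcal S_{g_t}(z)|>\varepsilon'\Big)\le\varepsilon',\qquad\sup_{t\le T'}\|\tilde q_t-q_t\|_1\le\varepsilon'.$$

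We do not bound $N$ or claim that this mixture is log-concave.

**The role of steepness in early stopping.** A drop in steepness, however large, does not by itself certify collapse. Our drops are gradual, so they affect rules that compare well-separated checkpoints, and need not trigger a rule that compares consecutive small steps. They also occur before the fit is good, which is unavoidable on strongly log-concave data. Indeed, (6) shows that a particle's steepness halves after time $t+1/\alpha$ with probability at most $7\sqrt{H_t}/\log2$. In this setting, that justifies the warm-up period in the algorithm of Gao & Li.

## 5 Related Work

We discuss steepness bounds, Lipschitz estimates for flow maps, and the sources of our tools.

**Lower bounds on steepness.** Tanielian et al. (2020), Salmona et al. (2022), Gao & Li (2025) and Tam et al. (2026) derive obstructions from low-density regions or heavy tails of the target. Such bounds apply to whole classes of generators of that target. Because of Caffarelli's map, they give at most a constant in our examples. Theorem 3.2 instead concerns the generator that training selects.

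**Lipschitz estimates for flow maps.** For $\theta=0$, the limiting particle map is the inverse of the transport map of Kim & Milman (2012). Mikulincer & Shenfeld (2023), Fathi et al. (2024) and Conforti & Eichinger (2025) bound its Lipschitz constant from above. The last two works allow non-Gaussian reference potentials and assume bounds on their second or third derivatives. Lavenant & Santambrogio (2022) show that the map need not be optimal. We know of no published example with exponential expansion at most points for a strongly log-concave target and a Gaussian initialization.

**Tools.** Theorem 3.1 uses the calculus of Bakry & Émery (1985), in the nonlinear form developed by Otto (2001). Averaging logarithmic stretching over trajectories is in the spirit of Crippa & De Lellis (2008). That a loop of densities can rearrange particles is the holonomy of Otto's fibration, studied for Gaussians by Abdelgalil & Georgiou (2024). Our factorization is a nonlinear relative of the factorizations into positive definite matrices of Ballantine (1968). The chaotic map comes from Katok (1979). Appendix A.8 uses a simple case of the avalanche principle of Goldstein & Schlag (2001).

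## 6 Conclusion

On strongly log-concave data, ideal training can make typical steepness exponential in $\sqrt{\mathcal I_0/\alpha}$, and this order of the exponent is the largest possible. Steepness can also rise and fall without any loss of diversity. Our examples rely on the optimal discriminator seeing the far tail of the target, so they make no prediction about finite networks trained on finite samples. We leave open the planar case, and whether theorem 3.2 holds with a condition number polynomial in $R$.

## References

- M. Abdelgalil and T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. Preprint, 2024.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- C. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
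- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.
- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
- M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 2024.
- W. Gao and M. Li. Evolution of discriminator and generator gradients in GAN training: from fitting to collapse. *TMLR*, 2025.
- M. Goldstein and W. Schlag. Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions. *Ann. of Math.*, 2001.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- A. Katok. Bernoulli diffeomorphisms on surfaces. *Ann. of Math.*, 1979.
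- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.
- H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *GAFA Seminar Notes*, 2023.
- J. Moser. On the volume elements on a manifold. *Trans. AMS*, 1965.
- F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. PDE*, 2001.
- A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- S. Smale. Diffeomorphisms of the 2-sphere. *Proc. AMS*, 1959.
- E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
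- U. Tanielian, T. Issenhuth, E. Dohmatob and J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.
- M. Yi, Z. Zhu and S. Liu. MonoFlow: rethinking divergence GANs via the perspective of Wasserstein gradient flows. *ICML*, 2023.

**Roadmap.** Appendices A.1 and A.2 prove the general results. Appendices A.3 and A.4 construct the targets. Appendices A.5 and A.6 show that training follows the intended motion. Appendices A.7–A.9 deduce the remaining statements.

## A Proofs of Theorems

Put $P=\log(\theta+u)$ and $D=\Psi'(u)=u/(\theta+u)\in(0,1]$. We use the classical existence, local boundedness, Hölder and Schauder theory of uniformly parabolic equations (Ladyzhenskaya et al., 1968, Chapters III–V).

### A.1 Proof of Proposition 2.1

**Comparison.** Let $u_1,u_2$ be smooth, with $u_2>0$ and $u_1\le u_2$ at time zero. Suppose that $(u_1-u_2)_+$ is bounded in $L^1(p)$ and that

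$$\partial_tu_1-L\Psi(u_1)\le\partial_tu_2-L\Psi(u_2)\quad\text{on }\{u_1>u_2\}.$$

Kato's inequality gives $\partial_t(u_1-u_2)_+\le Lw$, where

$$w=\mathbf 1_{u_1>u_2}\,(\Psi(u_1)-\Psi(u_2))\le(u_1-u_2)_+.$$

Test against $\zeta(x/j)p$, where the cutoff $\zeta$ equals one on the unit ball. Since $\nabla V$ grows at most linearly, $L[\zeta(x/j)]$ is bounded uniformly in $j$, and it vanishes for $|x|<j$. Letting $j\to\infty$ yields $u_1\le u_2$. This proves uniqueness. The same test functions prove conservation of mass.

**Existence.** Solve (2) on the ball $B_j$ with Neumann conditions and with $p$ renormalized. Take smooth positive initial data that satisfy the boundary condition and agree with $u_0$ on $B_{j-1}$ up to normalization. Choose them so that their mass before normalization, their entropy and their Fisher information converge to those of $u_0$. The maximum principle makes each problem uniformly parabolic.

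On a fixed ball, let $(\lambda_1,\psi_1)$ be the first Dirichlet eigenpair of $-L$. The function $w=\Psi(u)$ solves $\partial_tw=DLw$. Since $D\le1$, every positive multiple of $e^{-\lambda_1t}\psi_1$ is a subsolution. This bounds $u$ below locally, uniformly in $j$.

The equations are therefore locally uniformly parabolic. The mass bound then gives local upper bounds, and interior estimates give a smooth positive limit.

Finally, $H'=-\int|\nabla u|^2(\theta+u)^{-1}p\le-\int|v|^2q$. Hence $\int_0^\infty\!\int|v|^2q\le H_0$. For a locally Lipschitz field with $\int_0^T\!\int|v|q<\infty$, almost every characteristic exists on $[0,T]$, and the flow transports $q_0$ to $q_t$ (Ambrosio et al., 2008, Proposition 8.1.8). $\square$

### A.2 Proof of Theorem 3.1

We compute on $B_j$ and pass to the limit by Fatou's lemma. By uniqueness, the approximation can be restarted at any time.

**(i) Entropy.** The restriction of $p$ to a ball satisfies the logarithmic Sobolev inequality with constant $\alpha$. Apply it to $(1+u)/2$. With $\ell(u)=u\log u-u+1$, we get

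$$-H'\ge\int\frac{|\nabla u|^2}{1+u}\,p\ge4\alpha\int\ell\Big(\frac{1+u}2\Big)p.$$

The function $\ell(\frac{1+u}2)-\frac18\ell(u)$ is convex on $[\frac13,\infty)$ and has a double zero at $1$. It is concave on $[0,\frac13]$ and positive at $0$. It is therefore nonnegative, which gives $H'\le-\alpha H/2$. Also,

$$2\int\ell\Big(\frac{1+u}2\Big)p=\int(1+u)\log\frac{1+u}2\,p\ge H-2\log2.$$

This proves (5).

**(ii) Kinetic energy.** Let $I=\int|\nabla P|^2up$, so that $I\le-H'$ and $I(0)\le\mathcal I_0$. We have $\partial_tP=DLP+|\nabla P|^2$ and $u\nabla P=\nabla\Psi$. Integration by parts and Bochner's formula give

$$\begin{aligned}I'&=\int\nabla\Psi\cdot\nabla|\nabla P|^2\,p-2\int D\,LP\,L\Psi\,p\\&=-2\int\Psi\big(\|\nabla^2P\|_F^2+\nabla^2V(\nabla P,\nabla P)\big)p-2\int(uD-\Psi)(LP)^2p+\int_{\partial B_j}\Psi\,\partial_\nu|\nabla P|^2\,p.\end{aligned}$$

Convexity of $\Psi$ gives $uD\ge\Psi$. The boundary term is nonpositive, by the Neumann condition and convexity of the ball. Thus $I'\le-2\int\Psi\|\nabla^2P\|_F^2\,p$.

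Since $\Psi(u)\ge u^2/(2+2u)$, we have $\int(u^2/\Psi)p\le4$. Cauchy–Schwarz in space and then in time yields

$$\int_t^{t+1/\alpha}\!\!\int\|\nabla v_s\|\,q_s\,ds\le\int_t^{t+1/\alpha}\!\sqrt{-2I'}\,ds\le\sqrt{2I(t)/\alpha}.$$

**(iii) Summation.** As $I$ is nonincreasing, $I(t+1/\alpha)\le\alpha H_t$. Summing over intervals of length $1/\alpha$ and using (3) and (5), we obtain

$$\mathbb E\,W_{t+1/\alpha}\le\frac{\sqrt{2H_t}}{1-e^{-1/4}}\le6.4\sqrt{H_t}.$$

Add the first interval and use $H_0\le\mathcal I_0/(2\alpha)$. Since $\sqrt2+6.4/\sqrt2<6$, (6) follows. $\square$

### A.3 A Chaotic Loop of Nearly Gaussian Densities

Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$, and put $\varepsilon_1=\varepsilon/20$.

We use two published facts.

- Katok (1979) constructs a $C^\infty$ area-preserving diffeomorphism of the closed disc that is ergodic, has nonzero Lyapunov exponents, and agrees with the identity to infinite order at the boundary.
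- Every compactly supported area-preserving diffeomorphism of an open disc is smoothly isotopic to the identity through such maps, with a common compact support (Smale, 1959; Moser, 1965).

A radial diffeomorphism carries $\gamma$ to the uniform measure on an open disc. Place Katok's map on a smaller concentric disc, extend it by the identity, and pull it back. We obtain a smooth $\gamma$-preserving diffeomorphism $h$ that equals the identity outside a centered disc $\mathbb D$. We choose the radius $r_h$ of $\mathbb D$ so that $\gamma(\mathbb D)=1-\varepsilon/2$. For some $\lambda>0$,

$$j^{-1}\log\|J_{h^j}(y)\|\to\lambda\quad\text{for almost every }y\in\mathbb D.\tag{7}$$

**Lemma A.1.** *There is a smooth function $\phi_s(y)$ on $[0,1]\times\mathbb R^2$, vanishing near $s=0$ and $s=1$, such that the flow of $\nabla\phi_s$ has time-one map $h$. Let $\rho_s=e^{b_s}\gamma$ be the image of $\gamma$ under this flow. Then $\phi$, $b$ and all their derivatives are bounded, and $|b_s|,\|\nabla^2b_s\|\le\varepsilon_1/2$.*

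*Proof.* **(i) Triangular factors.** Subdivide the isotopy to write $h$ as a product of $\gamma$-preserving maps. They are supported in a fixed square $[-a,a]^2$ and can be made as close to the identity in $C^4$ as we wish.

Each factor $k=(k_1,k_2)$ is the composition of $y\mapsto(k_1(y),y_2)$ and a map that changes only the second coordinate. Both are supported in the square. By symmetry, it suffices to treat $y\mapsto(y_1+w(y),y_2)$, with $w$ small and supported in the square.

**(ii) Three gradients.** Fix $A\in C_c^\infty((-a-2,a+2))$ with $A(t)=t^2/2$ on $[-a-1,a+1]$. For small $\iota>0$, let $\beta(t)=t+\iota A'(t)$. Take a smooth $\zeta$ equal to $1$ on $(-\infty,a+3]$ and to $0$ on $[a+4,\infty)$. Define the compactly supported function

$$\psi(y)=\iota^{-1}\zeta(y_1)\int_{-\infty}^{y_1}w(t,y_2)\,dt,$$

and set

$$G_1=\mathrm{id}-\nabla\psi,\qquad G_3(y)=(\beta(y_1),y_2),\qquad G_2=G_3^{-1}+G_1^{-1}-\mathrm{id}.$$

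Choose $\iota$ small and then $w$ much smaller. All three maps are then diffeomorphisms $C^3$-close to the identity. Their Jacobians are symmetric, so they are gradients. Direct substitution gives

$$G_3G_2G_1(y)=\Big(\beta\big(\beta^{-1}(y_1-\partial_1\psi)+\partial_1\psi\big),\ y_2\Big).$$

There are three cases for the first coordinate.

- If $|y_1|\le a$, then $\beta$ is linear with slope $1+\iota$ at the points involved. The coordinate is $y_1+\iota\partial_1\psi=y_1+w$.
- If $y_1<-a$ or $a<y_1\le a+3$, then $\partial_1\psi=0$. The coordinate is $y_1$.
- If $y_1>a+3$, then $\beta$ is the identity at the points involved. The coordinate is again $y_1$.

So the product is the required map.

**(iii) Interpolation.** Each $G_i$ has the form $\mathrm{id}+\nabla\psi_i$. Here $\psi_i$ is the sum of a compactly supported function on the plane and a compactly supported function of one coordinate. The path $G^s=\mathrm{id}+s\nabla\psi_i$ has velocity field

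$$\nabla\psi_i\circ(G^s)^{-1}=\nabla\big[(\psi_i+\tfrac s2|\nabla\psi_i|^2)\circ(G^s)^{-1}\big].$$

Concatenate these finitely many paths, with time changes that are stationary near the junctions. This defines $\phi$.

Completed factors preserve $\gamma$. So each $\rho_s$ is the image of $\gamma$ under a product of at most six maps that are $C^3$-close to the identity. Outside a fixed compact set, this product is a compactly supported change of one coordinate. The change of variables formula now gives the bounds on $b$. $\square$

### A.4 The Targets

A *stage* is one of three loops: the loop of lemma A.1, its reversal $(\rho_{1-s},-\phi_{1-s})$, or the constant loop. Their time-one maps are $h$, $h^{-1}$ and the identity. Concatenate $k$ stages, and put $(\rho_s,\phi_s)=(\gamma,0)$ for $s\notin[0,k]$. Then

$$\partial_s\rho+\operatorname{div}(\rho\nabla\phi)=0.\tag{8}$$

Write $Y_{s'\to s}$ for the flow of $\nabla\phi$.

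On $\mathbb R^3$, put $y=\sqrt\kappa\,(x_2,x_3)$. We assign the stage parameter $\tau(x_1)$ to the position $x_1$, in one of two ways. Below, $\omega>0$ is a small constant, $\eta\le1$ and $c'\le1/5$.

| Case | $\kappa$ | $\tau(x_1)$ | $k$ | $\delta$ |
|---|---|---|---|---|
| I (theorem 3.2) | $e^{\eta R}$ | $\omega(R/2-x_1)$ | $\lfloor\omega R/4\rfloor$ | $\kappa^{-9/10}$ |
| II (theorem 4.1) | $(1-\varepsilon_1)^{-1}$ | $\omega\log\frac R{2x_1}$ | $\lfloor\omega c'\log R\rfloor$ | $R^{-1/2}$ |

Define

$$\chi=\kappa^{-1}\tau'(x_1)\,\phi_{\tau(x_1)}(y),\qquad V=\tfrac12x_1^2+\tfrac12|y|^2-b_{\tau(x_1)}(y)+x_1\chi+\text{const}.$$

Both $b_\tau$ and $\chi$ are taken to be zero outside the zone $\{0\le\tau\le k\}$. In this zone, $x_1\in[R/4,R/2]$ in case I and $x_1\in[R^{4/5}/2,R/2]$ in case II.

Constants $C$ below are independent of $R$, $\eta$, $c'$ and the sequence of stages. In both cases, for large $R$,

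$$e^{-R}\le\delta\le R^{-1/2},\qquad\kappa\le\delta^{-10/9},\qquad|\chi|\le C,$$

$$R\big(|\partial_1\chi|+|\partial_1^2\chi|+|\nabla_y\partial_1\chi|+\kappa|\nabla_y\chi|^2\big)=o(\delta).\tag{9}$$

**Convexity.** Consider the Hessian of $-b_\tau+x_1\chi$ in the variables $(x_1,y)$. Its $yy$ block has norm at most $\varepsilon_1/2+C\omega+o(1)$. Its other entries are $O(\omega)+o(1)$ in case I and $O(R^{-4/5})$ in case II. We fix $\omega$ so small that

$$(1-\varepsilon_1)\Sigma^{-1}\preceq\nabla^2V\preceq(1+\varepsilon_1)\Sigma^{-1}.$$

This gives the Hessian bounds in both theorems. We may take $\alpha=1-\varepsilon_1$ in case I and $\alpha=1-O(R^{-4/5})$ in case II.

**Initial information.** Outside the zone, $\nabla\log u_0=Re_1$. Inside it, $|\nabla\log u_0|\le C(R+\sqrt\kappa)$. The zone has $q_0$-mass at most $e^{-R^2/8}$. Hence $\mathcal I_0=R^2+o(1)$ and $H_0\le R^2$.

**Late times.** Put $m_t=Re^{-t}$, and define $t_*\le\log R$ by $m_{t_*}=(\log\frac1\delta)^{2/3}$. In both cases, theorem 3.1 gives

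$$\mathbb E\,W_{t_*}\le C\big(1+R\,(m_{t_*}/R)^\alpha\big)=o(k).\tag{10}$$

It remains to follow the flow on $[0,t_*]$.

### A.5 Tracking the Density

Write $m=m_t$ and $\xi=x_1-m$, and let $\varphi$ be the standard normal density. Our approximate solution is

$$\hat q=\kappa\,\varphi(\xi)\,\rho_{\tau(x_1)}(y)\,e^{-\xi\chi},\qquad\hat u=\hat q/p,\qquad\hat v=-\nabla\log\hat u.$$

Thus $\log\hat u=mx_1-m^2/2+m\chi$, up to an additive constant of order one.

Let $\mathcal R=(\partial_t-L)\hat u/\hat u$ be the residual. To compute it, note that

$$\partial_t\log\hat u=-m\xi-m\chi,\qquad\partial_1\log\hat q=-\xi+\tau'\partial_sb-\chi-\xi\partial_1\chi.$$

Moreover, $L\hat u/\hat u=\Delta\log\hat u+\nabla\log\hat u\cdot\nabla\log\hat q$. By (8), the terms of this expression that involve $y$-derivatives sum to $-m\tau'\partial_sb-\kappa m\xi|\nabla_y\chi|^2$. The two terms $\pm m\tau'\partial_sb$ cancel, leaving

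$$\mathcal R=-m\big[\partial_1^2\chi-\xi\partial_1\chi+\partial_1\chi\,\partial_1\log\hat q-\kappa\xi|\nabla_y\chi|^2\big].$$

By (9),

$$|\mathcal R|\le\delta(1+|\xi|),\qquad|\hat v|\le CR,\qquad|L\hat u|\le CR(1+|\xi|)\hat u.\tag{11}$$

**Lemma A.2.** *For every fixed $r$, we have $|q/\hat q-1|\le\delta^{1-o(1)}$ on $\{|\xi|\le r,\ t\le t_*\}$.*

*Proof.* **(i) Linear barriers.** Put $\mathcal Mf=\hat u^{-1}(\partial_t-L)(\hat uf)$. For $f=f(t,\xi)$,

$$\mathcal Mf=f_t-f_{\xi\xi}+\big(\xi+O(1+\delta|\xi|)\big)f_\xi+\mathcal Rf.$$

Hence $Z=e^{\xi^2/8}$ satisfies $\mathcal MZ\ge\frac18(1+\xi^2)Z-C_1$ for some constant $C_1$. Set $B=30\delta(Z+C_1t)$. Since $\delta t_*\to0$, we get $\mathcal MB\ge3\delta(1+\xi^2)Z$. Therefore

$$\pm\mathcal M(1\pm B)\ge\delta(1+\xi^2)Z.\tag{12}$$

Equation (2) reads $(\partial_t-L)u+\theta L\log(1+u)=0$, where

$$L\log(1+u)=\frac{Lu}{1+u}-\frac{|\nabla u|^2}{(1+u)^2}.\tag{13}$$

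We show that the margin in (12) absorbs this term. Let $\Lambda=R^3/\delta\le\delta^{-7}$.

**(ii) Supersolution.** Put $u_+=\hat u(1+B)+\Lambda$. By (11), and because $1+B\le2Z$,

$$|L\log(1+u_+)|\le CR^2(1+\xi^2)\,\hat u(1+B)/\Lambda\le\delta(1+\xi^2)Z\hat u.$$

So $u_+$ is a supersolution.

**(iii) Subsolution.** Put $u_-=\hat u(1-B)$. Where $u_->0$, we have $\xi^2\le8\log\frac1\delta$, and so $|\xi|=o(m)$. There,

$$\hat u\ge e^{m^2/4}\ge\exp\big(\tfrac14(\log\tfrac1\delta)^{4/3}\big),\tag{14}$$

which exceeds every fixed power of $1/\delta$. Also $|Lu_-|\le CR(1+\xi^2)\hat u$.

If $u_-\ge\Lambda$, the first term of (13) is at most $\delta(1+\xi^2)\hat u$, as required.

If $0<u_-<\Lambda$, then $B\ge3/4$. Hence $|\xi|$ is large and $|\partial_1B|\ge|\xi|/8\ge2$. It follows that $|\nabla u_-|\ge2\hat u-CR\Lambda\ge\hat u$. By (14), the second term of (13) dominates, and (13) is negative.

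So $u_-$ is a subsolution wherever it is positive.

**(iv) Initial data.** The ratio $u_0/\hat u_0$ equals $1$ for $x_1\ge R/2$. Elsewhere $|\xi|\ge R/2$, the ratio is at most $Ce^{|\xi|}$, and $B\ge\max(1,Ce^{|\xi|})$. Hence $u_-\le u\le u_+$ at time zero.

The comparison principle extends these inequalities to $[0,t_*]$. Together with (14), they prove the lemma. $\square$

**Lemma A.3.** *For fixed $r$, let $\mathcal T_t=\{|\xi|\le r,\ |y|\le r\}$. For large $R$,*

$$\int_0^{t_*}\!\!\int_{\mathcal T_t}\big(\sqrt\kappa\,|v-\hat v|+\|\nabla v-\nabla\hat v\|\big)\,q\le\delta^{1/4}.$$

*Proof.* We have $\partial_t\hat q+\operatorname{div}(\hat q\hat v)=\mathcal R\hat q$. So $f=q/\hat q$ solves

$$\hat q\,(\partial_t+\hat v\cdot\nabla)f=\operatorname{div}\big(\hat q\,[D\nabla f+(1-D)f\hat v]\big)-\mathcal R\hat qf,\qquad1-D=\frac\theta{1+\hat uf}.\tag{15}$$

Multiply by $(f-1)\zeta(\xi)^2$ and integrate, where the cutoff $\zeta$ equals one on $[-r-1,r+1]$. An auxiliary cutoff in $y$ can be removed, since $f$ and $\hat v$ are bounded on the support of $\zeta$ and $\hat q$ has Gaussian tails.

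The quantity $(\partial_t+\hat v\cdot\nabla)\xi=-m\partial_1\chi$ is bounded. Terms containing $1-D$ are negligible by (14). Lemma A.2 and Young's inequality therefore give

$$\int_0^{t_*}\!\!\int_{|\xi|\le r+1}|\nabla f|^2\hat q\le\delta^{2-o(1)}.\tag{16}$$

Now use the variables $(\kappa t,\sqrt\kappa\,\xi,y)$, and write $\tilde\nabla$ for the spatial gradient in them. On $\{|\xi|,|y|\le r+2\}$, equation (15) is uniformly parabolic. Its coefficients, viewed as functions of these variables and of $f\in[\frac12,2]$, have derivatives of every order bounded uniformly in $R$. This follows from $m|\tau'|/\kappa\le C$ and (14). Also $f=1$ there at time zero. Interior estimates give $|\tilde\nabla^jf|\le C_j$ on $\{|\xi|,|y|\le r+1\}$.

Cover $\mathcal T_t$ by cubes $Q$ of side $1/2$ in the new variables. Sobolev interpolation gives

$$\|\tilde\nabla^2f\|_{L^2(Q)}\le C\|\tilde\nabla f\|_{L^2(Q)}^{9/10}\|\tilde\nabla f\|_{H^{10}(Q)}^{1/10}\le C\|\tilde\nabla f\|_{L^2(Q)}^{9/10}.$$

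On the union of the cubes, $\hat q$ is comparable to the uniform probability density. Average over cubes and times, using Jensen's inequality and (16). This yields

$$\int_0^{t_*}\!\!\int_{\mathcal T_t}\|\nabla^2f\|\,\hat q\le\kappa\big(\kappa^{-1/2}\delta^{1-o(1)}\big)^{9/10}\le\delta^{13/45-o(1)}.$$

By (16), the corresponding integral of $\sqrt\kappa\,|\nabla f|$ is at most $\delta^{4/9-o(1)}$. Finally, $q\le2\hat q$ on $\mathcal T_t$, and

$$v-\hat v=-\nabla\log f-\nabla\log\big(1+\theta/(\hat uf)\big).$$

The last term and its gradient are negligible by (14). Since $13/45>1/4$, the lemma follows. $\square$

### A.6 Tracking the Particles

Let $(\xi_t,y_t)$ be the coordinates of $g_t(z)$, so that $(\xi_0,y_0)=z$. Define

$$\varrho(s,y)=\max\{r_h,\ |Y_{s\to\lfloor s\rfloor}(y)|\}.$$

The maps $h^{\pm1}$ preserve $\max\{r_h,|y|\}$. Hence $\varrho$ is Lipschitz in $(s,y)$ and constant along the flow $Y$.

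Choose $r_1$ with $\mathbb P(|z_1|>r_1)\le\varepsilon/4$, and put $r=r_1+r_h+\sup|\nabla\phi|+2$.

**Lemma A.4.** *There is an event $\mathcal G\subset\{y_0\in\mathbb D\}$ of probability at least $1-\frac34\varepsilon-o(1)$ on which the following hold for all $0\le t'\le t\le t_*$.*

1. *We have $g_t(z)\in\mathcal T_t$ and $\varrho(\tau(m_t+\xi_t),y_t)\le r_h+o(1)$.*
2. *Put $s'=\tau(m_{t'}+\xi_{t'})$ and $s=\tau(m_t+\xi_{t'})$, and let $j$ be the length of $[s',s]\cap[0,k]$. Then $M=J_{g_t}(z)J_{g_{t'}}(z)^{-1}$ satisfies*

$$\big\|M-\operatorname{diag}\big(1,J_{Y_{s'\to s}}(y_{t'})\big)\big\|\le e^{C(j+1)}\delta^{1/6},\qquad\|M^{\pm1}\|\le e^{C(j+1)}.\tag{17}$$

*Proof.* Let $\mathcal G$ be the event that $|z_1|\le r_1$, $y_0\in\mathbb D$, and

$$\int_0^{t_*}\Big[\mathbf 1_{\mathcal T_t}\big(\sqrt\kappa\,|v_t-\hat v_t|+\|\nabla v_t-\nabla\hat v_t\|\big)\Big](g_t(z))\,dt\le\delta^{1/5}.$$

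Lemma A.3 and Markov's inequality give the probability bound.

The field $\hat v$ generates the motion

$$\dot\xi=-m\partial_1\chi,\qquad\dot y=-m\tau'\nabla\phi_\tau(y).$$

By (9), in Euclidean coordinates,

$$\nabla\hat v=-m\tau'\operatorname{diag}(0,\nabla^2\phi_\tau)+O(\sqrt\kappa\,\delta).$$

Until the particle leaves $\mathcal T_t$, its coordinate $\xi$ therefore changes by at most $2\delta^{1/5}$. In the coefficients above, replace $x_1=m_t+\xi_t$ by $m_t+\xi_{t'}$. Their Lipschitz constants in $x_1$ are $O(R)$ in case I and $O(1)$ in case II, and so are at most $\delta^{-o(1)}$ in both cases. With $s=\tau(m_t+\xi_{t'})$, we obtain

$$\dot y=\dot s\,\nabla\phi_s(y)+E_1,\qquad\dot M=\big(\dot s\operatorname{diag}(0,\nabla^2\phi_s(y))+E_2\big)M,$$

where $\int(|E_1|+\|E_2\|)\,dt\le\delta^{1/6}$.

Take $t'=0$. Then $\varrho$ changes by at most $C\delta^{1/6}$, so $|y_t|\le r_h+\sup|\nabla\phi|+o(1)$. The particle thus never leaves $\mathcal T_t$, which proves part 1.

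The derivatives $\nabla^2\phi$ and $\nabla^3\phi$ are bounded and vanish for $s\notin[0,k]$. Applying Gronwall's inequality first to $y$ and then to $M$ proves (17). $\square$

### A.7 Proof of Theorem 4.1

Use case II, so that $k=\lfloor\omega T\rfloor$. Choose $c'$ so small that $e^{C(k+1)}\delta^{1/6}\to0$.

The integers $N_j=\lfloor kF(j/k)\rfloor$ are nonnegative, start at zero, and have increments in $\{-1,0,1\}$. Choose the stages so that $Y_{0\to j}=h^{N_j}$.

By (7), for almost every $y_0\in\mathbb D$,

$$\max_{j\le k}\big|\log\|J_{h^j}(y_0)\|-\lambda j\big|=o(k).$$

By Egorov's theorem, this estimate is uniform outside a set of probability $\varepsilon/8$.

Apply (17) with $t'=0$. Here $s=\omega t+O(1)$, and an incomplete stage changes norms by a bounded factor. Uniformly for $t\le t_*$,

$$\log\mathcal S_{g_t}(z)=\lambda\omega T\,F(t/T)+o(T).$$

By (10) and Markov's inequality, this extends to all $t$ outside an event of probability $o(1)$. Take $c=\lambda\omega$.

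If $F$ vanishes near $t/T$, then $Y_{0\to s}$ is the identity. In that case (17) gives $\mathcal S_{g_t}(z)=\|\Sigma^{1/2}\|+o(1)=1+o(1)$. This proves part 1.

For part 2, note that $T\le t_*$. By lemma A.2, on each fixed slab $\{|\xi|\le r\}$ the density $q_t$ is at least $e^{-\varepsilon_1}-o(1)$ times that of $\mathcal N(m_te_1,\Sigma)$. So these two laws are within total variation distance $\varepsilon_1+o(1)$. Replacing $\Sigma$ by $I$ adds at most $\kappa-1\le2\varepsilon_1$. $\square$

### A.8 Proof of Theorem 3.2

Use case I, with every stage equal to the forward loop. Estimate (17) is now too weak to cover all $k$ stages, so we apply it to blocks.

**(i) Blocks.** Fix a large integer $K$ and put $l=\lfloor k/(K+2)\rfloor$. If $K$ is large enough in terms of $\eta$, then $e^{C(2l+1)}\delta^{1/6}\to0$. Define $t_j$ by $\tau(m_{t_j})=jl$ for $1\le j\le K+1$, and put

$$M_j=J_{g_{t_{j+1}}}(z)\,J_{g_{t_j}}(z)^{-1},\qquad1\le j\le K.$$

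Let $s_j=\tau(m_{t_j}+\xi_{t_j})$ and $\bar y_j=Y_{s_j\to\lfloor s_j\rfloor}(y_{t_j})$. The map $Y_{s\to\lfloor s\rfloor}$ carries $\rho_s$ to $\gamma$. By lemma A.2, the law of $\bar y_j$ restricted to $\mathcal G$ is therefore at most $C\gamma$. By lemma A.4, $|\bar y_j|\le r_h+o(1)$.

Discard from $\mathcal G$ an event of probability $o(1)$. Then every $\bar y_j$ lies in $\mathbb D$ and satisfies (7), with error $o(1)$, at the iterates $l$ and $2l$.

The maps $Y_{s_j\to s_j+l}$ and, for $j<K$, $Y_{s_j\to s_j+2l}$ are conjugate to $h^l$ and $h^{2l}$ by a uniformly bi-Lipschitz map. Their Jacobian determinants at $y_{t_j}$ are bounded. Hence (17) gives

$$\|M_j\|=e^{(\lambda+o(1))l},\qquad\|M_{j+1}M_j\|=e^{(2\lambda+o(1))l},$$

and the second singular value of each $M_j$ is at most $2$.

**(ii) Multiplying the blocks.** Write $M_j=\|M_j\|\,a_jw_j^\top+N_j$, where $a_j,w_j$ are unit vectors and $\|N_j\|\le2$. The estimate for $M_{j+1}M_j$ forces $|w_{j+1}\cdot a_j|=e^{-o(l)}$.

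Expand $M_K\cdots M_1$ into $2^K$ terms. The term with no factor $N_j$ has norm $e^{(K\lambda+o(1))l}$. Every other term has norm at most $e^{((K-1)\lambda+o(1))l}$. Since $K$ is fixed,

$$\|M_K\cdots M_1\|=e^{(K\lambda+o(1))l}.$$

**(iii) The remaining times.** By (17), the intervals $[0,t_1]$ and $[t_{K+1},t_*]$ reduce the logarithm of the norm by at most $Cl+O(1)$. For large $K$ and then large $R$, what remains is at least $\lambda k/2$.

The smallest singular value of $J_{g_0}$ is $e^{-\eta R/2}$. By (10), times after $t_*$ cost $o(R)$ outside an event of probability $o(1)$. So with probability at least $1-\varepsilon$,

$$\inf_{t\ge t_*}\log\mathcal S_{g_t}(z)\ge\Big(\fr{\lambda\omega}{8}-\frac\eta2-o(1)\Big)R.$$

Take $c=\min\{1,\lambda\omega/16\}$ and recall that $t_*\le\log R$. $\square$

### A.9 Proof of Corollary 4.2

Convolve $p$ with $\mathcal N(0,\sigma^2I)$. In this convolution, replace $p$ by uniform measures on finite sets that converge weakly to $p$. A diagonal sequence with $\sigma\to0$ gives equal-weight mixtures $p^{(j)}\to p$ in $C^\infty_{\rm loc}$ and in $L^1$. Each satisfies assumption 2.1 with the initialization (4).

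The local bounds of appendix A.1 hold uniformly in $j$. Every subsequential limit of the solutions is smooth, positive and bounded in $L^1(p)$. By uniqueness, it equals $u$. So the velocity fields converge in $C^\infty_{\rm loc}$.

For almost every $z$, the limiting trajectory is bounded on $[0,T']$. The trajectories and their Jacobians therefore converge uniformly on that interval. Local uniform convergence of the densities, together with conservation of mass, gives their convergence in $L^1$, uniformly for $t\le T'$. Taking $j$ large completes the proof. $\square$
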